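\documentclass{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SWR}{\mathrm{SWR}_{N,M}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\gap}{\mathrm{gap}}

\title{Why Are Equivariant Equilibrium Approximators Beneficial?\\ A Short Proof}
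\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equilibrium approximator predicts a Nash equilibrium (NE), correlated equilibrium (CE) or coarse correlated equilibrium (CCE) from the payoffs of a normal-form game. Duan, Ma and Deng showed that equivariance under relabeling of actions helps generalization and approximation, but restricts equilibrium selection and can cost social welfare. We give a short proof of this characterization that covers all ten of their theorems at full strength. The main step is an independence lemma: under their symmetry hypotheses, the orbit average of an NE approximator, taken among \emph{correlated} strategies, is still a product strategy. On the side of benefits, this makes two NE theorems special cases of the CCE theorem. On the side of limitations, it gives three welfare bounds at once. The generalization bound and the sample complexity come from a single union bound, without Rademacher complexity.
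\end{abstract}

\section{Introduction}

Renaming the actions of a game renames its equilibria and changes nothing else. A model that predicts equilibria is called equivariant if its predictions behave in the same way. \citet{dmd}, henceforth DMD, asked what is gained and lost by imposing this property. Their answer consists of ten theorems, on generalization (Theorems 4.3--4.5), approximation (4.6--4.9), equilibrium selection (5.3) and social welfare (5.6--5.7). Most of their proofs proceed by cases, according to the solution concept, the averaging operator and the player.

This paper removes the case analysis. We prove all ten theorems from three lemmas, each with a proof of a few lines, and we use no result of DMD.

\subsection{Our Contributions}

Our main observation concerns the following experiment. Relabel a game at random, run an NE approximator, and undo the relabeling. The shared randomness would ordinarily correlate the players. It does not if the approximator ignores the opponents' labels, or if there are two players and the approximator respects each player's own labels (Lemma~\ref{lem:ind}). These two hypotheses occur twice in DMD, and the lemma handles both occurrences.
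\begin{itemize}
\item Their Theorems 4.8 and 4.9, proved there by four player-by-player computations, become instances of Theorem 4.6.
\item The upper bounds for approximators in their Theorem 5.7, proved there by a counting argument and a separate calculation with permutation matrices, reduce to one fact: a product distribution with uniform marginals is uniform.
\end{itemize}

The other savings come from applying standard tools once. We write all three losses as one maximum of linear functions, which replaces three Lipschitz lemmas, two convexity lemmas and two invariance lemmas. We write all three averaging operators as averages over a subgroup, which replaces three contraction estimates. Finally, one union bound gives both Theorems 4.3 and 4.4, the former with smaller constants. The Rademacher generalization theorem and Massart's lemma are no longer needed.

This route also avoids two small gaps in the original proofs. For Theorems 4.6, 4.8 and 4.9, DMD compare each player's expected exploitability, which does not by itself compare the expected maxima. We apply convexity to the maximum directly. For Theorem 4.4, they use Hoeffding's inequality for a range of length one, but the CCE loss takes both values $-1/2$ and $1$ in the $2\times2$ coordination game. We allow the range $[-1,1]$ and still obtain their constant.

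\subsection{Further Related Work}

Group averaging is studied as a projection by \citet{elesedy}, and \citet{lyle} use Jensen's inequality to show that it does not increase a convex risk. For auctions, \citet{qin} show that it does not increase regret or covering numbers, and DMD follow their approach. Lemma~\ref{lem:avg} collects these known arguments. Combining a finite cover with a union bound is also standard \citep{ssbd}. \citet{duan} prove uniform convergence for NE approximators using covers, and DMD use this method for their Theorem 4.4. Treating CE and CCE through sets of deviation maps appears in \citet{greenwald}.

The cost of respecting symmetry in coordination games is well known \citep{crawford,tewolde}. Closest to Lemma~\ref{lem:ind} is other-play \citep{hu,treutlein}, where each agent is given an independent random symmetry by design. In our setting all players see the same relabeled game, and independence follows from the hypotheses on the approximator. \citet{stein} contrast averaging among joint strategies with averaging among product strategies; our lemma gives conditions under which the two agree. We have not seen it stated elsewhere, and we know of no other proof of the DMD characterization. The two extremal games and the lower-bound approximator used for Section~\ref{sec:limit} are those of DMD.

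\subsection{Organization}

Sections~\ref{sec:prelim} and~\ref{sec:equiv} give the definitions and the three lemmas. Sections~\ref{sec:benefit} and~\ref{sec:limit} state the benefits and the limitations, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{Preliminary}\label{sec:prelim}

We work in the model of DMD and, like them, leave measurability implicit.

\subsection{Game Theory}

\paragraph{Normal-Form Game}
There are $n\ge2$ players with finite action sets $\Aa_i$, and $\Aa=\prod_i\Aa_i$. A game is a tuple $u=(u_i)_{i\in[n]}$ of payoffs $u_i:\Aa\to[0,1]$. A joint strategy is a distribution $\pi\in\Delta\Aa$, and $u_i(\pi)=\langle\pi,u_i\rangle=\sum_a\pi(a)u_i(a)$. We identify a profile of strategies $\sigma_i\in\Delta\Aa_i$ with the \emph{product strategy} $\sigma_1\otimes\dots\otimes\sigma_n\in\Delta\Aa$.

\paragraph{Permutation}
Let $\Gg_i$ be the permutation group of $\Aa_i$ and let $\Gg=\prod_i\Gg_i$. We regard $\Gg_i$ and $\Gg_{-i}=\prod_{j\ne i}\Gg_j$ as subgroups of $\Gg$. An element $\rho=(\rho_1,\dots,\rho_n)$ acts on $\Aa$ coordinatewise. It acts on payoffs and joint strategies by $(\rho x)(a)=x(\rho^{-1}a)$, and on $\Delta\Aa_i$ by $(\rho\sigma_i)(a_i)=\sigma_i(\rho_i^{-1}a_i)$. A function $h$ of a strategy and a game is \emph{invariant} if $h(\rho x,\rho u)=h(x,u)$ for all $\rho,x,u$. A distribution $\Dd$ of games is \emph{permutation-invariant} if $u\sim\Dd$ implies $\rho u\sim\Dd$ for all $\rho$.

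\paragraph{Equilibrium Approximation}
Let $\Phi_i$ consist of all maps $\Aa_i\to\Aa_i$ in the case of CE, and of the constant maps in the cases of NE and CCE. The gain from the deviation $\phi\in\Phi_i$ is
\[
d^u_{i,\phi}(a)=u_i(\phi(a_i),a_{-i})-u_i(a)\in[-1,1].
\]
The \emph{exploitability} of player $i$ and the \emph{equilibrium approximation}, or loss, are
\[
\Ee_i(\pi,u)=\max_{\phi\in\Phi_i}\langle\pi,d^u_{i,\phi}\rangle,
\qquad
\Ee(\pi,u)=\max_{i\in[n]}\Ee_i(\pi,u).
\]
A (C)CE is a joint strategy with $\Ee\le0$, and an NE is a product strategy with $\Ee\le0$. Note that the NE loss is the restriction of the CCE loss to product strategies.

\begin{lemma}\label{lem:loss}
The loss $\Ee$ is invariant and takes values in $[-1,1]$. As a function of $\pi\in\Delta\Aa$, it is convex and $1$-Lipschitz for $\|\cdot\|_1$.
\end{lemma}

See Appendix~\ref{prf:loss} for the proof.

\subsection{Equilibrium Approximator}

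Let $\Uu$ be the set of games on $\Aa$. A \emph{(C)CE approximator} is any map $f:\Uu\to\Delta\Aa$. An \emph{NE approximator} is any tuple of maps $f_i:\Uu\to\Delta\Aa_i$. Through $f(u)=f_1(u)\otimes\dots\otimes f_n(u)$, every NE approximator is also a CCE approximator. An \emph{NE oracle} is an NE approximator whose output is always an exact NE.

\section{Equivariant Equilibrium Approximator}\label{sec:equiv}

The three symmetry properties of DMD are instances of one. Let $H$ be a subgroup of $\Gg$, and let $F$ map $\Uu$ to $\Delta\Aa$ or to some $\Delta\Aa_i$. We call $F$ \emph{$H$-equivariant} if $F(\rho u)=\rho F(u)$ for all $\rho\in H$ and $u\in\Uu$.

\begin{definition}
An NE approximator is \emph{player-permutation-equivariant} (PPE) if each $f_i$ is $\Gg_i$-equivariant. It is \emph{opponent-permutation-invariant} (OPI) if each $f_i$ is $\Gg_{-i}$-equivariant, that is, $f_i(\rho u)=f_i(u)$ for $\rho\in\Gg_{-i}$. A (C)CE approximator is \emph{permutation-equivariant} (PE) if it is $\Gg$-equivariant.
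\end{definition}

\subsection{Orbit Averaging}

Write $\EE_{\rho\in H}$ for the uniform average over $H$, and define
\[
F^H(u)=\EE_{\rho\in H}\,\rho^{-1}F(\rho u).
\]
The three orbit averaging operators are
\[
(\Oo f)_i=f_i^{\Gg_{-i}},\qquad(\Pp f)_i=f_i^{\Gg_i},\qquad\Qq f=f^{\Gg}.
\]
DMD define them by averaging over one $\Gg_j$ at a time. The result is the same, because averaging successively over the factors of a direct product is averaging over the product.

\begin{lemma}[Averaging]\label{lem:avg}
Let $H$ be a subgroup of $\Gg$, and let $F,F'$ be maps as above with the same codomain.
\begin{enumerate}
\item[(a)] $F^H$ is $H$-equivariant.
\item[(b)] $\sup_u\|F^H(u)-(F')^H(u)\|_1\le\sup_u\|F(u)-F'(u)\|_1$.
\item[(c)] If $h(x,u)$ is bounded, invariant and convex in $x$, and $\Dd$ is permutation-invariant, then
\[
\EE_{u\sim\Dd}\,h(F^H(u),u)\le\EE_{u\sim\Dd}\,h(F(u),u).
\]
\end{enumerate}
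\end{lemma}

Part (c) does not apply directly to $\Oo$ and $\Pp$ with $h=\Ee$. These operators average each player's strategy separately, and the NE loss is not jointly convex in $(\sigma_1,\dots,\sigma_n)$. We get around this by applying $\Qq$, which DMD reserve for (C)CE approximators, to an NE approximator.

\begin{lemma}[Independence]\label{lem:ind}
Let $f$ be an NE approximator. If $f$ is OPI, then $\Qq f=\Pp f$. If $n=2$ and $f$ is PPE, then $\Qq f=\Oo f$. In either case, $\Qq f(u)$ is a product strategy for every $u$.
\end{lemma}

The reason is that, once the relabeling is undone, different players' strategies depend on different coordinates of $\rho$. See Appendices~\ref{prf:avg} and~\ref{prf:ind} for the proofs of the two lemmas.

\section{Theoretical Analysis of Benefits}\label{sec:benefit}

We first treat generalization, for an arbitrary distribution of games, and then approximation, for a permutation-invariant one.

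\subsection{Benefits for Generalization}

\begin{definition}[Covering number]
For (C)CE approximators, set $\ell_\infty(f,g)=\sup_u\|f(u)-g(u)\|_1$ and $L=2$. For NE approximators, set $\ell_\infty(f,g)=\sup_u\max_i\|f_i(u)-g_i(u)\|_1$ and $L=2n$. An \emph{$r$-cover} of a class $\Ff$ is a set of approximators of the same type that comes within $\ell_\infty$-distance $r$ of every member of $\Ff$. Its least possible size is $\Nn_\infty(\Ff,r)$.
\end{definition}

For a sample $S$ of $m$ independent games from $\Dd$, write
\[
\gap(f)=\EE_{u\sim\Dd}\,\Ee(f(u),u)-\frac1m\sum_{u\in S}\Ee(f(u),u).
\]

\begin{theorem}[Generalization; DMD Theorems 4.3--4.5]\label{thm:gen}
Let $\Ff$ be a class of NE, CE or CCE approximators, and let $\delta,\epsilon\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:gen}
\sup_{f\in\Ff}\gap(f)\le B:=\inf_{r>0}\left\{Lr+\sqrt{\frac{2\ln(\Nn_\infty(\Ff,r)/\delta)}{m}}\right\}.
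\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\displaystyle B\le2\inf_{r>0}\Big\{\sqrt{\tfrac{2\ln\Nn_\infty(\Ff,r)}{m}}+Lr\Big\}+4\sqrt{\tfrac{2\ln(4/\delta)}{m}}$.
\item[(b)] $B\le\epsilon$ whenever $m\ge\frac{9}{2\epsilon^2}\big(\ln\frac2\delta+\ln\Nn_\infty(\Ff,\frac{\epsilon}{3L})\big)$.
\item[(c)] $\Nn_\infty(\Xx\Ff,r)\le\Nn_\infty(\Ff,r)$ for all $r>0$, where $\Xx\in\{\Oo,\Pp\}$ for NE and $\Xx=\Qq$ for (C)CE.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give the generalization bound and the sample complexity of DMD. By (c), orbit averaging makes neither worse. The proof is a union bound over a cover; see Appendix~\ref{prf:gen}.

\subsection{Benefits for Approximation}

\begin{theorem}[Approximation; DMD Theorems 4.6--4.9]\label{thm:approx}
Let $\Dd$ be permutation-invariant. Then
\begin{equation}\label{eq:approx}
\EE_{u\sim\Dd}\,\Ee(\Xx f(u),u)\le\EE_{u\sim\Dd}\,\Ee(f(u),u)
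\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ is a (C)CE approximator and $\Xx=\Qq$;
\item[(b)] $f$ is an OPI NE approximator and $\Xx=\Pp$;
\item[(c)] $n=2$, $f$ is a PPE NE approximator and $\Xx=\Oo$.
\end{enumerate}
If $\Dd$ is supported on two-player constant-sum games, then \eqref{eq:approx} holds with $\Ee_1+\Ee_2$ in place of $\Ee$, for every NE approximator $f$ and both $\Xx\in\{\Oo,\Pp\}$.
\end{theorem}

Lemma~\ref{lem:ind} shows that (b) and (c) are contained in (a). See Appendix~\ref{prf:approx}.

\section{Theoretical Analysis of Limitations}\label{sec:limit}

The limitations arise in games that are unchanged by some relabeling.

\subsection{Equilibrium Selection}

\begin{theorem}[Selection; DMD Theorem 5.3]\label{thm:sel}
Let $f$ be a PE (C)CE approximator, or an NE approximator that is both PPE and OPI. If $\rho u=u$, then $\rho f(u)=f(u)$. In particular, $f(u)$ cannot be a pure equilibrium $a^*$ with $\rho_k(a_k^*)\ne a_k^*$ for some player $k$.
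\end{theorem}

The one-line argument is that of DMD, and we include it in Appendix~\ref{prf:sel}.

\subsection{Social Welfare}

The social welfare $\SW(\pi,u)=\sum_iu_i(\pi)$ is nonnegative, invariant and linear in $\pi$. Fix $N,M\ge2$. From now on, approximators are defined on all games with at most $N$ players and at most $M$ actions per player.

\begin{definition}[Worst social welfare ratio]
For two classes of approximators,
\[
\SWR(\Ff_1,\Ff_2)=\inf_\Dd\frac{\sup_{f\in\Ff_1}\EE_{u\sim\Dd}\,\SW(f(u),u)}{\sup_{f\in\Ff_2}\EE_{u\sim\Dd}\,\SW(f(u),u)},
\]
where $\Dd$ ranges over the distributions of such games for which the denominator is positive.
\end{definition}

A subscript on $\Ff$ names the property imposed: ``both'' means PPE and OPI, and ``general'' means none. A tilde restricts the class to NE oracles.

\begin{theorem}[Welfare; DMD Theorems 5.6 and 5.7]\label{thm:sw}
For all $N,M\ge2$,
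\begin{align}
\SWR(\Ff^{\mathrm{(C)CE}}_{\mathrm{PE}},\Ff^{\mathrm{(C)CE}}_{\mathrm{general}})&=1,\label{eq:pe}\\
\SWR(\Ff^\NE_{\mathrm{OPI}},\Ff^\NE_{\mathrm{general}})=\SWR(\Ff^\NE_{\mathrm{both}},\Ff^\NE_{\mathrm{general}})&=M^{1-N},\label{eq:opi}\\
\SWR(\Ff^\NE_{\mathrm{PPE}},\Ff^\NE_{\mathrm{general}})&\le M^{-1}.\label{eq:ppe}
\end{align}
If $M\ge3$, then also
\begin{equation}\label{eq:oracle}
\SWR(\widetilde\Ff^\NE_{\mathrm{both}},\widetilde\Ff^\NE_{\mathrm{general}})=0.
\end{equation}
\end{theorem}

The upper bounds in \eqref{eq:opi} and \eqref{eq:ppe} have a common cause. On a randomly relabeled coordination game, an approximator covered by Lemma~\ref{lem:ind} earns exactly as much as uniform play. See Appendix~\ref{prf:sw} for the proof.

\section{Conclusion and Future Work}\label{sec:conclusion}

The DMD characterization rests on three facts: the loss is a maximum of linear functions, orbit averaging is a convex combination of isometries, and OPI or two-player PPE keeps the players independent under random relabeling. The last fact explains why the same hypotheses appear in both the benefits and the limitations.

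Like DMD, we do not determine the PPE welfare ratio for $N\ge3$. Theorem~\ref{thm:sw} places it between $M^{1-N}$ and $M^{-1}$. With three players, any two share an opponent whose labels can correlate them, so the independence argument does not apply.

\appendix

\section{Omitted Proofs in Sections~\ref{sec:prelim} and~\ref{sec:equiv}}

\subsection{Proof of Lemma~\ref{lem:loss}}\label{prf:loss}

Since $|d^u_{i,\phi}|\le1$, each function $\pi\mapsto\langle\pi,d^u_{i,\phi}\rangle$ is linear, $1$-Lipschitz and $[-1,1]$-valued. Their maximum is therefore convex, $1$-Lipschitz and $[-1,1]$-valued. The map $\phi\mapsto\phi'=\rho_i\phi\rho_i^{-1}$ permutes $\Phi_i$, and $d^{\rho u}_{i,\phi'}=\rho\,d^u_{i,\phi}$. Invariance follows from $\langle\rho\pi,\rho d\rangle=\langle\pi,d\rangle$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}\label{prf:avg}

(a) For $\tau\in H$, we have $F^H(\tau u)=\tau\,\EE_{\rho\in H}(\rho\tau)^{-1}F(\rho\tau u)=\tau F^H(u)$.

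\smallskip\noindent
(b) Permutations preserve $\|\cdot\|_1$, so $\|F^H(u)-(F')^H(u)\|_1\le\EE_{\rho\in H}\|F(\rho u)-F'(\rho u)\|_1$.

\smallskip\noindent
(c) Convexity and invariance give
\[
h(F^H(u),u)\le\EE_{\rho\in H}\,h(\rho^{-1}F(\rho u),u)=\EE_{\rho\in H}\,h(F(\rho u),\rho u).
\]
Take the expectation over $u\sim\Dd$ and use $\rho u\sim\Dd$. \qed

\subsection{Proof of Lemma~\ref{lem:ind}}\label{prf:ind}

Fix $u$, draw $\rho$ uniformly from $\Gg$, and set $x_i=\rho_i^{-1}f_i(\rho u)$. Then $\Qq f(u)=\EE[x_1\otimes\dots\otimes x_n]$.
\begin{itemize}
\item If $f$ is OPI, then $x_i=\rho_i^{-1}f_i(\rho_iu)$, so $\EE x_i=(\Pp f)_i(u)$.
\item If $n=2$ and $f$ is PPE, then $x_1=f_1(\rho_2u)$ and $x_2=f_2(\rho_1u)$, so $\EE x_i=(\Oo f)_i(u)$.
\end{itemize}
In both cases the $x_i$ are functions of distinct coordinates of $\rho$. They are thus independent, and $\Qq f(u)=\EE x_1\otimes\dots\otimes\EE x_n$. \qed

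\section{Omitted Proofs in Section~\ref{sec:benefit}}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{prf:gen}

We use the inequality of \citet{hoeffding}: if $X_1,\dots,X_m$ are i.i.d.\ in $[-1,1]$ with mean $\mu$, then $\PP[\mu-\frac1m\sum_kX_k>t]\le e^{-mt^2/2}$ for $t>0$.\footnote{For completeness, let $\psi(\lambda)=\ln\EE e^{\lambda(\mu-X_1)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''\le1$ because it is the variance of $X_1$ under a tilted law. So $\psi(t)\le t^2/2$, and Markov's inequality bounds the probability by $e^{m\psi(t)-mt^2}\le e^{-mt^2/2}$.}

Replacing one factor $\sigma_i$ of a product strategy by $\sigma_i'$ moves the product by $\|\sigma_i-\sigma_i'\|_1$. Hence $\|f(u)-g(u)\|_1\le\frac L2\ell_\infty(f,g)$ for all three solution concepts. Lemma~\ref{lem:loss}, applied to both terms of the gap, gives
\[
\gap(f)\le\gap(g)+L\,\ell_\infty(f,g).
\]
We may assume $B<\infty$. Take an $r$-cover of size $K=\Nn_\infty(\Ff,r)<\infty$ and let $t=\sqrt{2\ln(K/\delta)/m}$. A union bound over its members $g$ yields
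\[
\PP\Big[\sup_{f\in\Ff}\gap(f)>Lr+t\Big]\le\sum_g\PP[\gap(g)>t]\le Ke^{-mt^2/2}=\delta.
\]
Choose a sequence of radii along which $Lr+t$ decreases to $B$. The events on the left increase to $\{\sup_f\gap(f)>B\}$, which proves \eqref{eq:gen}.

Part (a) follows from $\sqrt{x+y}\le\sqrt x+\sqrt y$. For (b), take $r=\epsilon/(3L)$, so that $Lr=\epsilon/3$ and $t\le2\epsilon/3$. For (c), Lemma~\ref{lem:avg}(b), applied to $f$ or to each $f_i$, gives $\ell_\infty(\Xx f,\Xx g)\le\ell_\infty(f,g)$. So $\Xx$ maps an $r$-cover of $\Ff$ to an $r$-cover of $\Xx\Ff$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{prf:approx}

Case (a) is Lemma~\ref{lem:avg}(c) with $h=\Ee$, which qualifies by Lemma~\ref{lem:loss}. In cases (b) and (c), Lemma~\ref{lem:ind} gives $\Xx f=\Qq f$, so both follow from (a) for CCE.

If $n=2$ and $u_1+u_2\equiv c$, then
\[
(\Ee_1+\Ee_2)(\sigma_1\otimes\sigma_2,u)=\max_{a_2}u_2(\sigma_1,a_2)+\max_{a_1}u_1(a_1,\sigma_2)-c.
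\]
Each maximum is invariant, involves only one player's strategy, and is convex in it. Both $\Oo$ and $\Pp$ replace each $f_i$ by some $f_i^H$, so Lemma~\ref{lem:avg}(c) applies to each maximum separately. \qed

\section{Omitted Proofs in Section~\ref{sec:limit}}

\subsection{Proof of Theorem~\ref{thm:sel}}\label{prf:sel}

PPE and OPI together make each $f_i$, and hence $f$, $\Gg$-equivariant. In both cases, then, $\rho f(u)=f(\rho u)=f(u)$. The point mass at $a^*$ is fixed by $\rho$ only if $\rho a^*=a^*$. \qed

\subsection{Proof of Theorem~\ref{thm:sw}}\label{prf:sw}

\paragraph{Lower bounds.}
Let $W=W(u)\subseteq\Aa$ be the set of joint actions of maximum welfare, and let $W_i$ be its projection to $\Aa_i$. Since $W(\rho u)=\rho W(u)$, playing uniformly on $W$ is PE. It also maximizes welfare in every game, which proves \eqref{eq:pe}.

Likewise $W_i(\rho u)=\rho_iW_i(u)$, so letting each player $i$ play uniformly on $W_i$ is both PPE and OPI. The resulting joint action lies in $W$ with probability
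\[
\frac{|W|}{|W_1|\cdots|W_n|}\ge\frac1{|W_2|\cdots|W_n|}\ge M^{1-N}.
\]
As welfare is nonnegative, both ratios in \eqref{eq:opi} are at least $M^{1-N}$.

\paragraph{Upper bounds.}
Let $\Aa_i=\mathbb Z/M\mathbb Z$ for $i\in[n]$. Let $u$ pay every player $1$ if all actions agree and $0$ otherwise, and let $\Dd$ be the law of $\rho u$ for uniform $\rho\in\Gg$. An unrestricted NE approximator can attain welfare $n$ in each of these games. Suppose that $f$ is OPI, or that $n=2$ and $f$ is PPE. By invariance and linearity of $\SW$, its expected welfare is
\[
\EE_{\rho\in\Gg}\,\SW(f(\rho u),\rho u)=\SW(\Qq f(u),u).
\]
Adding $1$ to all players' actions fixes $u$, so it fixes $\Qq f(u)$ by Lemma~\ref{lem:avg}(a). Thus $\Qq f(u)$ has uniform marginals. It is a product by Lemma~\ref{lem:ind}, so it is uniform on $\Aa$ and has welfare $nM^{1-n}$. Taking $n=N$ completes \eqref{eq:opi}, and taking $n=2$ proves \eqref{eq:ppe}.

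\paragraph{Oracles.}
For $0<\epsilon<\frac12$, consider the two-player game
\[
u_1=\begin{pmatrix}1&0&0\\0&1&0\\ \frac12+\epsilon&\frac12+\epsilon&\epsilon\end{pmatrix},\qquad u_2=u_1^{\mathsf T}.
\]
The joint action $(1,1)$ is an NE of welfare $2$, and an unrestricted oracle may select it. Swapping actions $1$ and $2$ of both players fixes $u$. By Theorem~\ref{thm:sel}, an oracle with PPE and OPI\footnote{Such oracles exist, so the ratio in \eqref{eq:oracle} is defined. By \citet[Theorem 2]{nash}, every finite game $u$ has an NE $\sigma$ fixed by all $\rho$ with $\rho u=u$. Choose one such pair in each orbit of games and set $f(\rho u)=\rho\sigma$.} gives each player a strategy of the form $(p,p,1-2p)$. Against such a strategy, actions $1$ and $2$ earn $p$, while action $3$ earns $p+\epsilon$. The oracle must therefore output $(3,3)$, of welfare $2\epsilon$. The point mass at $u$ has ratio $\epsilon$, and letting $\epsilon\to0$ proves \eqref{eq:oracle}. \qed

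\end{document}
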